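\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde O}

\title{The likelihood equation for two imperfect inspectors:\\ many solutions, one global maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of a defect rate from the counts of two imperfect inspectors whose joint detections are not recorded. Gadrich and Katriel reduced this problem to an equation in one variable and asked whether its solution is unique. We show that the answer is negative, but that the maximum likelihood estimator is nevertheless unique for every sample, provided boundary values are admitted. We then count the solutions. For samples with at most $N$ detections in total, the largest possible number of solutions whose fitted correlation is below a fixed constant in $(0,1)$ is of exact order $(\ln N)^2$. It is also shown that on this range the profile log-likelihood can approximate any smooth function, up to an additive constant.
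\end{abstract}

\section{Introduction}

Suppose that two inspectors examine the same items, and that each of them overlooks some of the defects. We are told how many defects each inspector found in each item, but not which defects were found by both. The aim is to estimate the mean number $\lambda$ of defects per item, along with the detection rates $p_1,p_2$.

Gadrich and Katriel \cite{GK} gave moment and maximum likelihood estimators for this problem, and found the latter to be more precise. Their Theorem 3 obtains the maximum likelihood estimator by solving one equation for $\lambda$. In their experiments this equation never had more than one solution, and they posed the proof of uniqueness as an open question. Without an answer, one does not know whether a computed solution is the estimator, or even whether the estimator is well defined.

The same likelihood occurs elsewhere. The pair of counts has a Bivariate Poisson distribution, for which the reduction to one variable is due to Holgate \cite{Ho} (see also Kawamura \cite{Ka}). When $p_1=p_2$, the model is the two-visit $N$-mixture model of ecology (Royle \cite{Ro}, Haines \cite{Ha}). For that model Dennis et al.\ \cite{DMR} showed that the estimate of $\lambda$ can be infinite, and proposed a sample covariance as a diagnostic for this event.

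In this work we separate the uniqueness of the \emph{estimator} from the uniqueness of the \emph{solution}. In Section \ref{unique} we show that two items suffice to produce more than one solution. We then prove that two solutions can never have the same likelihood, so that the estimator is always unique. The reason is arithmetic: a tie would contradict the Hermite--Lindemann theorem. Transcendence theory has been used in likelihood estimation by Am\'endola et al.\ \cite{ADS}, for the different purpose of showing that estimates in Gaussian mixtures are transcendental.

Next we ask how many solutions there can be. If the inspectors report $N$ detections in all, the equation is equivalent to a polynomial equation of degree at most $N$. In Section \ref{upper} we show that only $O((\ln N)^2)$ solutions have $\sqrt{p_1p_2}\le\rho_*$, for any fixed $\rho_*<1$. In Section \ref{construction} we construct samples with a prescribed likelihood, up to a very small error. These show that the order $(\ln N)^2$ is attained, and that the profile likelihood can have essentially any shape on this range. To our knowledge, neither the uniqueness of the estimator for all samples nor these bounds have appeared in the literature. Section \ref{comparison} compares the results with earlier ones and states their limits.

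\section{The Model}

Each of $M$ independent items contains a $Poisson(\lambda)$ number of defects. Inspector $i$ detects each defect with probability $p_i$, all detections being independent, and reports $r_{m,i}$ defects in item $m$. The numbers of defects in an item seen by the first inspector alone, by the second alone, and by both are independent Poisson variables with means
$$\theta_1=\lambda p_1(1-p_2),\qquad \theta_2=\lambda p_2(1-p_1),\qquad \theta=\lambda p_1p_2 .$$
An item therefore yields the counts $(x,y)$ with probability
\begin{equation}\label{pmf}
e^{-\theta_1-\theta_2-\theta}\sum_{l=0}^{\min(x,y)}\frac{\theta^l\,\theta_1^{x-l}\,\theta_2^{y-l}}{l!\,(x-l)!\,(y-l)!}.
\end{equation}
We maximize the likelihood over $(\theta_1,\theta_2,\theta)\in[0,\infty)^3$. The points with $\theta>0$ correspond one-to-one to $\lambda>0$, $p_1,p_2\in(0,1]$. The face $\theta=0$ supplies the limiting case $\lambda=\infty$.

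We use the following notation:
\begin{itemize}
\item $A=\sum_m r_{m,1}$ and $B=\sum_m r_{m,2}$ are the totals of the two inspectors, and $N=A+B$. We assume throughout that $A,B\ge1$.
\item $a=A/M$ and $b=B/M$ are the sample means.
\end{itemize}

Our problem is:
\begin{center}
Given the counts $r_{m,i}$, how many global maxima, and how many stationary points, can the likelihood have?
\end{center}

\section{Uniqueness of the maximum likelihood estimator}\label{unique}

\subsection{Reduction to one variable}

We first recall the reduction of \cite{GK,Ho}, in a form which includes the boundary. The likelihood is $e^{-M(\theta_1+\theta_2+\theta)}$ times a polynomial, so it attains a positive maximum on $[0,\infty)^3$. Replacing $(\theta_1,\theta)$ by $(s\theta_1,s\theta)$ multiplies it by $s^Ae^{-M(s-1)(\theta_1+\theta)}$. At a maximizer this factor is largest for $s=1$, so $\theta_1+\theta=a$. Similarly $\theta_2+\theta=b$. Hence all maximizers lie on the segment
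\begin{equation}\label{segment}
(a-\theta,\;b-\theta,\;\theta),\qquad 0\le\theta\le\min(a,b),
\end{equation}
on which $\lambda=ab/\theta$, $p_1=\theta/b$ and $p_2=\theta/a$. On this segment the likelihood is $L(\theta)=L(0)e^{M\theta}\Pi(\theta)$, where
\begin{equation}\label{Pi}
\Pi(\theta)=\prod_{m=1}^M\sum_{l}\binom{r_{m,1}}{l}\binom{r_{m,2}}{l}l!
\Big(\frac{\theta}{ab}\Big)^l\Big(1-\frac\theta a\Big)^{r_{m,1}-l}\Big(1-\frac\theta b\Big)^{r_{m,2}-l}.
\end{equation}
Define
$$Q_{x,y}(w)=\sum_l\binom xl\binom yl\,l!\,w^l,\qquad h_{x,y}(z)=-z\frac{d}{dz}\ln Q_{x,y}(1/z),$$
$$H(z)=\frac1M\sum_{m=1}^M h_{r_{m,1},r_{m,2}}(z),\qquad z=\frac{(a-\theta)(b-\theta)}{\theta}.$$
Then $\Pi=(1-\theta/a)^A(1-\theta/b)^B\prod_mQ_{r_{m,1},r_{m,2}}(1/z)$, and differentiation gives
\begin{equation}\label{score}
\frac{d}{d\theta}\ln L=M\,\big(H(z)-\theta\big)\Big(\frac1\theta+\frac1{a-\theta}+\frac1{b-\theta}\Big).
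\end{equation}
The likelihood equation is thus
\begin{equation}\label{eq}
H\Big(\frac{(a-\theta)(b-\theta)}{\theta}\Big)=\theta,\qquad 0<\theta<\min(a,b).
\end{equation}
With $\lambda=ab/\theta$ this is equation (14) of \cite{GK}, on the range $\lambda>\max(a,b)$.

The function $L$ is a profile likelihood. Indeed, when $\theta_1\theta_2/\theta=z$ is fixed, the log-likelihood equals $A\ln\theta_1+B\ln\theta_2-M(\theta_1+\theta_2+\theta_1\theta_2/z)$ plus a constant. This is strictly concave in $(\ln\theta_1,\ln\theta_2)$ and stationary on (\ref{segment}). In particular, interior local maxima of $L$ are local maxima of the full likelihood.

\subsection{Two small samples}\label{examples}

For the sample $(2,3),(3,2)$ we have $a=b=5/2$ and
$$H(z)=\frac{6z+12}{z^2+6z+6}.$$
As $\theta\to0$ we have $H/\theta\to24/25<1$. At $\theta=1/2$ we have $z=8$ and $H=30/59>\theta$. At $\theta=2$ we have $H<\theta$. So (\ref{eq}) has at least two solutions, which answers the question of \cite{GK} in the negative. Also
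$$L(3/2)/L(0)=\big(e^{3/2}\cdot752/3125\big)^2>1,$$
so the estimate of $\lambda$ is finite although the sample covariance is negative.

For the sample $(1,2),(2,1)$ we have $H-\theta=-(\theta-\frac12)^2/(z+2)$. Here (\ref{eq}) has exactly one solution, but $L$ is strictly decreasing, so this solution is not the estimator.

\subsection{Absence of ties}

Call $\theta$ a \emph{candidate} if it solves (\ref{eq}) or is one of the endpoints $0,\min(a,b)$. Every maximizer of $L$ is a candidate. The solutions of (\ref{eq}) are roots of $M\Pi+\Pi'$, which by (\ref{Pi}) is a nonzero polynomial with rational coefficients and degree at most $N$. So all candidates are algebraic numbers.

Suppose that $\theta<\theta'$ are candidates with $L(\theta)=L(\theta')$. Since $\theta<\min(a,b)$, this common value is positive, and
$$e^{M(\theta'-\theta)}=\Pi(\theta)/\Pi(\theta').$$
The right-hand side is algebraic. But by the Hermite--Lindemann theorem, $e^\alpha$ is transcendental for every nonzero algebraic $\alpha$ (Baker \cite{Ba}, Ch.~1). This contradiction proves

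\begin{theorem}\label{T1}
For every sample, equation (\ref{eq}) has at most $N$ solutions, and $L$ takes pairwise distinct values at the candidates. The likelihood has exactly one global maximizer in $[0,\infty)^3$. It is given by
$$\lambda^*=ab/\theta^*,\qquad p_1^*=\theta^*/b,\qquad p_2^*=\theta^*/a,$$
where $\theta^*$ is the candidate with the largest value of $L$.
\end{theorem}

\section{An upper bound for the number of solutions}\label{upper}

\subsection{The connection with Laguerre polynomials}

For $x\ge y\ge1$ we have $z^yQ_{x,y}(1/z)=y!\,L_y^{(x-y)}(-z)$, where $L_y^{(x-y)}$ is the Laguerre polynomial (Szeg\H{o} \cite{Sz}, Ch.~5). Let $Z(x,y)=Z(y,x)$ be the set of its $y$ zeros, which are positive and simple, and let $Z(x,y)$ be empty if $xy=0$. Then
\begin{equation}\label{partial}
h_{x,y}(z)=\sum_{t\in Z(x,y)}\frac t{z+t},\qquad \sum_{t\in Z(x,y)}t=xy .
\end{equation}
For $x\ge y\ge1$ and $t\in Z(x,y)$ we have
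\begin{equation}\label{zeros}
1/y\le t\le4x,\qquad |\sqrt t-\sqrt x|\le2\sqrt y .
\end{equation}
The first inequality holds because $\sum1/t=y/(x-y+1)$. For the others, the three-term recurrence shows that the numbers $\sqrt t$ are the singular values of the bidiagonal matrix with diagonal $\sqrt{x-y+i}$ $(1\le i\le y)$ and subdiagonal $\sqrt i$ $(1\le i<y)$. Its diagonal entries lie in $[\sqrt x-\sqrt y,\sqrt x]$, and its subdiagonal part has norm at most $\sqrt y$.

Now put $\rho=\theta/\sqrt{ab}=\sqrt{p_1p_2}$, which is the fitted correlation of the two counts, and
$$u=\rho+\frac1\rho,\qquad \xi(t)=\frac{t-a-b}{\sqrt{ab}},\qquad\text{so that}\quad z+t=\sqrt{ab}\,\big(u+\xi(t)\big).$$
Let $\kappa$ be the measure obtained by placing mass $t/(Mab)$ at $\xi(t)$, for every $m$ and every $t\in Z(r_{m,1},r_{m,2})$. Then
\begin{equation}\label{Phi}
\Phi(\rho)\doteq\frac{H(z)}\theta-1=\int\frac{d\kappa(\xi)}{1+\xi\rho+\rho^2}-1 .
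\end{equation}
The semicircle law $d\sigma=(2\pi)^{-1}\sqrt{4-\xi^2}\,d\xi$ on $[-2,2]$ satisfies $\int d\sigma/(u+\xi)=\rho$. Equation (\ref{eq}) therefore reads
\begin{equation}\label{stieltjes}
\int\frac{d\kappa(\xi)}{u+\xi}=\int\frac{d\sigma(\xi)}{u+\xi}.
\end{equation}

\subsection{Counting the solutions}

Fix $0<\rho_*<\rho'<\rho''<1$ and put $\xi_*=\rho''+1/\rho''$. We count the solutions with $\rho\le\rho_*$. In this subsection all constants depend only on these three fixed numbers.

\medskip\noindent
\emph{Case 1: $\kappa$ has an atom at a point $\xi_0=\xi(t_0)$ with $|\xi_0|>\xi_*$.}
Let $\rho_0,\dots,\rho_{2n}\le\rho_*$ be distinct solutions, let $u_i=\rho_i+1/\rho_i$, and set
$$\phi(\xi)=\prod_{i=1}^{2n}\frac{u_i\xi+4}{2(u_i+\xi)}.$$
Each factor satisfies
\begin{equation}\label{mobius}
\Big(\frac{u_i\xi+4}{2(u_i+\xi)}\Big)^2=1+\frac{(u_i^2-4)(\xi^2-4)}{4(u_i+\xi)^2},
\end{equation}
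so $|\phi|\le1$ on $[-2,2]$. At every atom of $\kappa$ we have $u_i+\xi>0$, since $z+t>0$. At an atom outside $[-2,2]$ all $2n$ factors therefore have the sign of $\xi$. Thus $\phi+1\ge0$ on the support of $\kappa$. Since $|u_i+\xi_0|\le u_i|\xi_0|$, identity (\ref{mobius}) also gives $\phi(\xi_0)\ge(1+c)^n$ for a constant $c>0$.

The function $(\phi(\xi)+1)/(u_0+\xi)$ is a linear combination of the functions $1/(u_i+\xi)$, $0\le i\le2n$. By (\ref{stieltjes}),
$$\frac{t_0}{Mab}\cdot\frac{\phi(\xi_0)}{u_0+\xi_0}\le\int\frac{\phi+1}{u_0+\xi}\,d\kappa=\int\frac{\phi+1}{u_0+\xi}\,d\sigma\le2\rho_0 .$$
We have $\rho_0(u_0+\xi_0)\le2+t_0/\sqrt{ab}$, and $t_0\ge1/N$ by (\ref{zeros}). Hence
$$(1+c)^n\le 4Mab/t_0+2M\sqrt{ab}\le N^3+N.$$
In this case there are only $O(\ln N)$ solutions with $\rho\le\rho_*$.

\medskip\noindent
\emph{Case 2: $\kappa$ is supported in $[-\xi_*,\xi_*]$.}
We may assume that a solution exists. Then (\ref{Phi}) shows that the mass of $\kappa$ is at most $2+\xi_*$. For $\xi\in[-\xi_*,\xi_*]$ the polynomial $1+\xi\rho+\rho^2$ has no complex zero with $|\rho|<\rho''$. So $\Phi$ is analytic, and bounded by a constant $C$, on the disc $|\rho|\le\rho'$. By Theorem \ref{T1} it is not identically zero. Write $\Phi(\rho)=\beta\rho^j+O(\rho^{j+1})$ with $\beta\ne0$. By Jensen's formula, the number $n$ of its zeros in $(0,\rho_*]$ satisfies
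\begin{equation}\label{jensen}
n\ln(\rho'/\rho_*)\le\ln C+j\ln(1/\rho')+\ln(1/|\beta|).
\end{equation}

To bound $j$ and $\beta$ we use the fact that the counts are integers. Put $v=M\theta=\sqrt{AB}\,\rho$. By (\ref{score}), $d\ln L/dv=\Phi\cdot(1+O(v))$. Since $L/L(0)=e^v\Pi$, it follows that
$$\Pi=e^{-v}+\frac{\beta\,(AB)^{-j/2}}{j+1}\,v^{j+1}+O(v^{j+2}).$$
On the other hand $\theta/(ab)$, $\theta/a$ and $\theta/b$ are $M$, $B$ and $A$ times $v/(AB)$. By (\ref{Pi}), $\Pi$ is a polynomial in $v/(AB)$ with integer coefficients.

Comparing coefficients of $v^j$, we find that $j!$ divides $(AB)^j$. So every prime up to $j$ divides $AB$, and Chebyshev's estimate for the product of these primes gives $j=O(\ln N)$. Comparing coefficients of $v^{j+1}$, we find that $\beta(AB)^{-j/2}$ is a nonzero integer multiple of $1/(j!\,(AB)^{j+1})$. So $|\beta|\ge(AB)^{-2j-1}$, and (\ref{jensen}) gives $n=O((\ln N)^2)$.

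\medskip
Together the two cases prove

\begin{theorem}\label{T2}
For each $\rho_*\in(0,1)$ there is a constant $C(\rho_*)$ such that, for every sample, equation (\ref{eq}) has at most $C(\rho_*)(\ln N)^2$ solutions with $\sqrt{p_1p_2}\le\rho_*$.
\end{theorem}

The bound does not involve $M$. If $\min(a,b)/\max(a,b)\le\rho_*^2$, it covers all solutions.

\section{Samples with a prescribed likelihood}\label{construction}

We now construct samples for which $M(H-\theta)$ is very close to a given function $G$. We first allow the multiplicities of the items to be real numbers, and then turn them into integers.

\subsection{Notation}\label{notation}

Let $k$ be a large integer and $\Lambda=\mathrm{lcm}(1,\dots,k)$. By the prime number theorem, $2^k\le\Lambda\le3^k$ for large $k$. Put
$$q=\Lambda^4,\qquad X=q^4,\qquad I=q^6,\qquad K=q^7,\qquad M=q^{14},\qquad J=\lceil e^{\varepsilon k}\rceil .$$
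Thus $16^k\le q\le81^k$. We write $\tO(x)$ for a quantity of modulus at most $J^Cx$, where $C$ is an absolute constant which does not depend on $\varepsilon$. Only finitely many such estimates occur. We fix $\varepsilon>0$ so small that all their factors $J^C$, and also $J^3$, are at most $q^{1/2}$. All statements below are for sufficiently large $k$; in particular $J\ge k$.

Our samples will have $a=b=K$. On (\ref{segment}) both detection rates then equal $p=\theta/K$, and
$$z=K\zeta,\qquad \zeta=\frac{(1-p)^2}p,\qquad \zeta+4=\frac{(1+p)^2}{p}.$$
We regard functions of $z$ as functions of the complex variable $p$ on the disc
$$D=\{|p|\le1-1/J\}.$$
For $s\in[0,1]$, both zeros of $p(\zeta+4s)=1-2(1-2s)p+p^2$ lie on the unit circle, so $|\zeta+4s|\ge J^{-2}$ on $D$. Hence
\begin{equation}\label{dist}
\mathrm{dist}\big(z,[-4K-4q,0]\big)\ge K/(2J^2),\qquad p\in D.
\end{equation}
By (\ref{partial}) and (\ref{zeros}), for $x,y\le K+q$ the function $h_{x,y}$ is analytic on $D$, vanishes at $p=0$, and satisfies
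\begin{equation}\label{hbound}
|h_{x,y}|\le2J^2xy/K .
\end{equation}
We will often use Cauchy's estimate: the Taylor coefficients of order at most $J$ of a function analytic on $D$ are at most $4$ times its maximum modulus. We call such a function \emph{real} if its Taylor coefficients are real.

\subsection{Real multiplicities}

The coefficients $c_l$ of $Q_{x,y}$ satisfy $(x-l)(y-l)c_l=(l+1)c_{l+1}$. For $z>0$, give $l$ probability proportional to $c_lz^{-l}$. Then $l$ has mean $h=h_{x,y}(z)$ and variance $-zh'$, and $(x-l)(y-l)$ has mean $zh$. Therefore
\begin{equation}\label{riccati}
zh'=(x-h)(y-h)-zh .
\end{equation}

Using the principal square root, define
$$\Theta(s)=s+\frac\zeta2\Big(1-\sqrt{1+4s/\zeta}\Big),\qquad 0\le s\le1+1/I .$$
Primes on $\Theta$ denote derivatives in $s$. The functions $\Theta,\Theta',\Theta''$ are analytic in $p\in D$, and they are $\tO(1)$ by (\ref{dist}) and the maximum principle. Moreover
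$$\Theta(0)=\Theta'(0)=0,\qquad\Theta(1)=p,\qquad\Theta'(1)=\frac{2p}{1+p}.$$
The first lemma is a form of the classical asymptotics of Laguerre polynomials away from their zeros. We include a proof because we need uniformity on $D$.

\begin{lemma}\label{asym}
For integers $0\le n\le K+q$ and $p\in D$,
$$h_{n,n}=K\Theta(n/K)+\frac{\Theta(n/K)}{\zeta+4n/K}+\tO(1/K).$$
\end{lemma}

\begin{proof}
Let $\Omega$ be the connected set of points $z$, including $\infty$, at distance at least $\delta=K/(4J^2)$ from $[-4K-4q,0]$. Regard $h=h_{n,n}$ and $\vartheta=K\Theta(n/K)$ as functions of $z\in\Omega$, and put
$$U=1+\frac{2(n-h)}z,\qquad V=1+\frac{2(n-\vartheta)}z=\sqrt{1+4n/z}.$$
By (\ref{riccati}), $U^2-V^2=4h'/z$. By (\ref{partial}), $|h'|\le n^2/\delta^2=\tO(1)$. Hence $U^2/V^2=1+4h'/(z+4n)=1+\tO(1/K)$. Since $U/V=1$ at infinity and $\Omega$ is connected, $U/V=1+\tO(1/K)$. Also $V^{-2}=1-4n/(z+4n)=\tO(1)$. Thus
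$$h-\vartheta=-\frac{2h'}{U+V}=-\frac{h'}V+\tO(1/K)\qquad\text{on }\Omega.$$
In particular $h-\vartheta=\tO(1)$ on $\Omega$. By (\ref{dist}) and Cauchy's estimate on discs of radius $\delta$, we get $h'=\vartheta'+\tO(1/K)$ for $p\in D$. Finally, differentiating $(n-\vartheta)^2=z\vartheta$ gives $-\vartheta'/V=\vartheta/(z+4n)$.
\end{proof}

Write $f_i=h_{iq,iq}$ for $0\le i\le I+1$. The point of the next lemma is that the second term in Lemma \ref{asym} can be cancelled by a \emph{positive} mixture of the $f_i$, with room left for perturbations.

\begin{lemma}\label{weights}
Let $F$ be real and analytic on $D$, with $F(0)=0$ and $|F|\le1/q$. There are real numbers $w_1,\dots,w_{I+1}$ such that
$$w_i\ge\frac1{6IK},\qquad\sum_i w_i\le1-\frac1{9K},\qquad\sum_i iq\,w_i\le K-\frac15,$$
$$\sum_i w_if_i=Kp+F(p)+O(p^{J+1})\qquad\text{as }p\to0 .$$
\end{lemma}

\begin{proof}
For real $\chi\in C^1[0,1]$ put $\|\chi\|=\max|\chi|+\max|\chi'|$ and
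$$w_i[\chi]=\frac{\chi(\frac{i-1}I)-\chi(\frac iI)}K\quad(1\le i\le I),\qquad w_{I+1}[\chi]=\frac{\chi(1)}K,\qquad S[\chi]=\sum_iw_i[\chi]f_i .$$
By Lemma \ref{asym}, $f_i/K=\Theta(s)+\tO(1/I)$ for $s\in[\frac{i-1}I,\frac iI]$. So $S[\chi]$ approximates $\chi(1)\Theta(1)-\int_0^1\chi'\Theta\,ds$, and integration by parts gives
\begin{equation}\label{S}
S[\chi]=\int_0^1\chi\,\Theta'\,ds+\tO(\|\chi\|/I).
\end{equation}

We first cancel the second term of Lemma \ref{asym}. Let
$$g(s)=\tfrac14(1+\tau-s)^{-1/2}-\tfrac12,\qquad\tau=(4q+2)^{-2},\qquad\chi_0=-g' .$$
Then $g(1)=q$ and $\|\chi_0\|=O(q^5)$. Since $\Theta''=(2/\zeta)(1+4s/\zeta)^{-3/2}$, we have
$$\int_0^1\frac{\Theta''(s)}{\sqrt{1-s}}\,ds=\left[-\frac4{\zeta+4}\cdot\frac{\sqrt{1-s}}{\sqrt{1+4s/\zeta}}\right]_0^1=\frac4{\zeta+4}.$$
The functions $(1-s)^{-1/2}$ and $(1+\tau-s)^{-1/2}$ differ by at most $2\sqrt\tau$ in $L^1[0,1]$. Integrating by parts in (\ref{S}), we obtain
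$$S[\chi_0]=-q\Theta'(1)+\frac1{\zeta+4}-\frac p{1+p}+\tO(1/q).$$
Lemma \ref{asym} and Taylor's formula give
$$f_{I+1}=Kp+q\Theta'(1)+\frac p{\zeta+4}+\tO(q^{-5}).$$
Because $(1+p)/(\zeta+4)=p/(1+p)$, the sum of these two expressions is
\begin{equation}\label{cancel}
f_{I+1}+S[\chi_0]=Kp+\tO(1/q).
\end{equation}

Next we correct the first $J$ Taylor coefficients. The generating function of the Legendre polynomials $P_i$ gives
$$\Theta'(s)=1-(1-p)\sum_{i\ge0}P_i(1-2s)\,p^i .$$
For $1\le j\le J$ put $\chi_j(s)=\sum_{i<j}(2i+1)P_i(1-2s)$. Since $|P_i|\le1$ and $|P_i'|\le i^2$ on $[-1,1]$, we have $\|\chi_j\|=\tO(1)$. By orthogonality, $\int_0^1\chi_j\Theta'\,ds=p^j$, so $S[\chi_j]=p^j+\tO(1/I)$. The matrix of the Taylor coefficients of orders $1,\dots,J$ of $S[\chi_1],\dots,S[\chi_J]$ thus differs from the identity by $\tO(1/I)$. By (\ref{cancel}) there are real numbers $\alpha_j=\tO(1/q)$ such that $\chi=\chi_0+\sum_{j=1}^J\alpha_j\chi_j$ satisfies
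$$f_{I+1}+S[\chi]=Kp+F(p)+O(p^{J+1}).$$

Take $w_i=w_i[\chi]$ for $i\le I$, and $w_{I+1}=1+w_{I+1}[\chi]=1-o(1)$. We have $\|\chi-\chi_0\|=o(1)$ as $k\to\infty$. Hence $-\chi'\ge3/16-o(1)$, which gives the lower bound on $w_i$. Telescoping gives
$$\sum_iw_i=1+\frac{\chi(0)}K=1-\frac{1+o(1)}{8K},$$
and summation by parts gives
$$\sum_iiq\,w_i=K+q+\frac1I\sum_{i=0}^I\chi(i/I)=K+q+g(0)-g(1)+o(1)=K-\frac14+o(1).$$
These imply the remaining two inequalities.
\end{proof}

\subsection{Divisibility and rounding}

The proof of Theorem \ref{T2} shows that the first Taylor coefficients of the likelihood obey arithmetic constraints, which the construction must respect. Put $\mu_j(x,y)=\sum_{t\in Z(x,y)}t^j$, so that $h_{x,y}=\sum_{j\ge1}(-1)^{j-1}\mu_jz^{-j}$ for large $z$. Substitution in (\ref{riccati}) gives
$$\mu_1=xy,\qquad\mu_{j+1}=(x+y-j)\mu_j+\sum_{i=1}^{j-1}\mu_i\mu_{j-i}.$$
By induction, $\mu_j$ is a polynomial of total degree at most $j+1$. As a polynomial in $x$ it has leading term $yx^j$ and vanishes at $x=0$.

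\begin{lemma}\label{div}
If $x,y\ge0$ are integers and $\Lambda^2$ divides $y$, then $\mu_j(x,y)$ is an integer multiple of $y\,j!$ for $1\le j\le k$.
\end{lemma}

\begin{proof}
We may assume $y>0$. Then $Q_{x,y}(w)=1+y\sum_{l\ge1}(l-1)!\,d_lw^l$, with integers $d_l=\binom xl\binom{y-1}{l-1}$. The coefficient of $w^j$ in $\ln Q_{x,y}$ is $(-1)^{j-1}\mu_j/j$. Expanding the logarithm, we see that $\mu_j/(y\,j!)$ is an integer combination of the numbers
$$\frac{y^{r-1}}r\cdot\frac{(l_1-1)!\cdots(l_r-1)!}{(j-1)!},\qquad l_1+\dots+l_r=j,\quad l_i\ge1 .$$
For $r=1$ this number is $1$. For $r\ge2$ the second fraction is the product of the $r-1$ Beta integrals with parameters $(l_1+\dots+l_{i-1},\,l_i)$, $2\le i\le r$. Each is the integral over $[0,1]$ of an integer polynomial of degree less than $k$, so it lies in $\Lambda^{-1}\mathbb Z$. So does $1/r$. As $\Lambda^r$ divides $y^{r-1}$, the number is an integer.
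\end{proof}

Near $p=0$ we may use $1/z$ as a local coordinate. Call a function \emph{admissible} if it has an expansion $\sum_{j\ge1}\gamma_jz^{-j}$ with $\gamma_j\in q\,j!\,\mathbb Z$ for $1\le j\le k$. Integer combinations of admissible functions are admissible, and so is any analytic function which is $O(p^{k+1})$. By Lemma \ref{div}, the functions $f_i$ and $h_{x,q}$ are admissible. So is $Kp$: the relation $p=(K/z)(1-p)^2$ shows that $p$ is a power series in $K/z$ with integer coefficients, and $q\,j!$ divides $K^{j+1}$ for $j\le k$.

Our rounding device is a finite form of higher-order sigma-delta quantization (see Daubechies and DeVore \cite{DD}). We write $\Delta\phi(i)=\phi(i+1)-\phi(i)$.

\begin{lemma}\label{round}
Let $v_0,\dots,v_n$ be real and $1\le r\le n$. There are integers $\hat v_i$ with $|v_i-\hat v_i|\le2^r$, and numbers $\eta_j,\eta_i'\in[-\frac12,\frac12]$, such that for every function $\phi$,
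$$\sum_{i=0}^n(v_i-\hat v_i)\phi(i)=\sum_{j=0}^{r-1}\eta_j\Delta^j\phi(0)+\sum_{i=0}^{n-r}\eta_i'\Delta^r\phi(i).$$
Moreover $\eta_j=0$ whenever $\sum_iv_i\binom ij$ is an integer.
\end{lemma}

\begin{proof}
Expand the polynomial $\sum v_iT^i$ in the basis formed by $(T-1)^j$, $0\le j<r$, and $T^i(T-1)^r$, $0\le i\le n-r$. The coordinate of $(T-1)^j$ is $\sum_iv_i\binom ij$. Round every coordinate to a nearest integer, call the resulting polynomial $\sum\hat v_iT^i$, and let $\eta_j,\eta_i'$ be the rounding errors. Then $|v_i-\hat v_i|\le\frac12\sum_{j\le r}2^j\le2^r$. The identity follows by replacing $T^i$ with $\phi(i)$.
\end{proof}

\subsection{Obtaining the sample}

Let $G$ be real, analytic on $D$ and admissible, with $|G|\le q$. By (\ref{hbound}), $|h_{x,q}|\le1$ for $x\le X$. We may therefore apply Lemma \ref{weights} to
$$F=\frac1M\Big(G-q\sum_{x=1}^Xh_{x,q}\Big).$$
The subtracted sum represents a reserve of items $(x,q)$, which will absorb part of the rounding error.

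Apply Lemma \ref{round} to $v_0=0$ and $v_i=Mw_i$, with $r=k+2$ and $\phi(i)=f_i$. Since $f_0=0$, we get integers $n_i$ with $|n_i-Mw_i|\le2^{k+2}$ and
\begin{equation}\label{rounded}
\sum_{i=1}^{I+1}n_if_i+q\sum_{x=1}^Xh_{x,q}+E_1+E_2=MKp+G+O(p^{J+1}),
\end{equation}
where
$$E_1=\sum_{i=1}^{k+1}b_if_i,\quad\sum_i|b_i|\le2^{k+1},\qquad E_2=\sum_{i=0}^{I-k-1}\eta_i'\,\Delta^{k+2}f_i .$$

\medskip\noindent
\emph{The term $E_2$ is small.}
The coefficient of $p^j$ in $h_{n,n}$ is a polynomial $\pi_j(n)$ of degree at most $j+1$. Hence $E_2=O(p^{k+1})$. For $j\le J$, (\ref{hbound}) gives $\pi_j(n)=\tO(K)$ at the integers of $[0,K+q]$. By Markov's inequality (Borwein and Erd\'elyi \cite{BE}, Ch.~5), every polynomial $\pi$ of degree at most $J+1$ satisfies
$$\max|\pi'|\le\frac{2(J+1)^2}K\max|\pi|\qquad\text{on }[0,K+q].$$
Every point of the interval is within $1/2$ of an integer, so $\pi_j=\tO(K)$ on the whole interval. Applying the inequality $k+2$ times, we bound the coefficient of $p^j$ in $E_2$, for $j\le J$, by
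\begin{equation}\label{E2}
I\Big(\frac{2(J+1)^2q}K\Big)^{k+2}q^8\le q^{-k}.
\end{equation}

\medskip\noindent
\emph{The term $E_1$ can be replaced by items from the reserve.}
All the other terms in (\ref{rounded}) are admissible, so $E_1$ is admissible. Write $E_1=\sum_j(-1)^{j-1}e_jz^{-j}$. By (\ref{zeros}),
$$|e_j|\le2^{k+1}(k+1)q\,\big(4(k+1)q\big)^j\le qX^j .$$
We first solve
\begin{equation}\label{system}
\sum_{x=0}^Xv'_x\,\mu_j(x,q)=e_j,\qquad1\le j\le k,
\end{equation}
in real numbers $v'_x$ supported on the integers $x_i=iX/k$, $1\le i\le k$.

By (\ref{zeros}), $\mu_j(x_i,q)/(qX^j)=(i/k)^j+O(kq^{-3/2})$. Row $i$ of the inverse of the matrix $((i/k)^j)_{j,i}$ lists the coefficients of the Lagrange polynomial $\prod_{0\le l\le k,\,l\ne i}(ks-l)/(i-l)$. Their absolute values sum to at most
$$\frac{(2k)^k}{i!\,(k-i)!}\le(4e)^k\le11^k .$$
Since $11^kk^2q^{-3/2}\to0$, system (\ref{system}) has a solution with $|v'_x|\le2\cdot11^k$.

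By Lemma \ref{div}, the polynomial $\mu_j(x,q)/(q\,j!)$ is integer-valued. It has leading term $x^j/j!$ and vanishes at $0$, so it equals $\binom xj$ plus an integer combination of $\binom x1,\dots,\binom x{j-1}$. As $e_j/(q\,j!)$ is an integer, induction on $j$ in (\ref{system}) shows that $\sum_xv'_x\binom xj$ is an integer for $1\le j\le k$. Now apply Lemma \ref{round} to $(v'_x)$ with $r=k+1$. For $\phi(x)=\mu_j(x,q)$, $j\le k$, every term on the right of its identity vanishes. We thus obtain an \emph{integer} solution $(n'_x)$ of (\ref{system}), with $|n'_x|\le2\cdot11^k+2^{k+1}\le q$.

Put $E_3=\sum_{x=1}^Xn'_xh_{x,q}-E_1$. By (\ref{partial}) this is a finite sum $\sum_tc_t\,t/(z+t)$, with $0<t\le4X$ and $\sum|c_t|\le2q^6$. By (\ref{system}), $\sum c_tt^j=0$ for $1\le j\le k$. Consequently
\begin{equation}\label{E3}
|E_3|=\Big|\sum_tc_t\Big(-\frac tz\Big)^k\frac t{z+t}\Big|\le2q^{4-2k}\qquad\text{on }D,
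\end{equation}
because (\ref{dist}) bounds both $|t/z|$ and $|t/(z+t)|$ by $8J^2X/K\le q^{-2}$.

\medskip\noindent
\emph{The sample.}
Take $n_i$ items with counts $(iq,iq)$ for $1\le i\le I+1$, and $q+n'_x$ items with counts $(x,q)$ for $1\le x\le X$. These multiplicities are nonnegative, since $n_i\ge q/6-2^{k+2}$. By Lemma \ref{weights}, the number of items used is at most
$$M-q^7/9+2^{k+2}(I+1)+2q^5\le M-2,$$
and the total of each inspector is at most
$$MK-q^{14}/5+2^{k+2}(I+1)(K+q)+2q^9\le MK .$$
Add one item $(x,0)$ and one item $(0,y)$ to make both totals equal to $MK$. Then add items $(0,0)$ until there are $M$ items. The added items contribute nothing to $H$, and now $a=b=K$.

By (\ref{rounded}), the error $E=M(H-Kp)-G$ equals $E_3-E_2+O(p^{J+1})$. It vanishes at $0$, and by (\ref{E2}) and (\ref{E3}) its Taylor coefficients of order at most $J$ are bounded by $2q^{-k}$. By (\ref{hbound}), $|E|\le q^{22}$ on $D$, so the coefficient of any order $j$ is bounded by $q^{22}(1-1/J)^{-j}$. For $|p|\le1-J^{-1/2}$, summing the series gives
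$$|E(p)|\le|p|\big(2Jq^{-k}+q^{23}e^{-\sqrt J/2}\big).$$
Since $16^k\le q\le81^k$ and $J=\lceil e^{\varepsilon k}\rceil$, we have proved

\begin{theorem}\label{T3}
Let $k$ be sufficiently large, with the notation of Section \ref{notation}. For every real admissible function $G$, analytic on $D$ with $|G|\le q$, there is a sample of $M$ items with $a=b=K$ for which $H$ is analytic on $D$ and
$$\big|M(H-Kp)-G(p)\big|\le|p|\,e^{-2k^2}\qquad\text{for complex }|p|\le1-J^{-1/2}.$$
The total count of this sample is $2q^{21}\le2\cdot3^{84k}$.
\end{theorem}

\subsection{The number of solutions and the shape of the likelihood}

Let $\nu(N,\rho_*)$ be the largest number of solutions of (\ref{eq}) with $\sqrt{p_1p_2}\le\rho_*$, over all samples with total count at most $N$. Given a large $N$, choose the largest $k$ with $2\cdot3^{84k}\le N$, and apply Theorem \ref{T3} to
$$G(p)=e^{-\pi k^2/2}\,p^{k+1}\sin\big(k^2\ln(1-p)\big).$$
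This function is admissible because it is $O(p^{k+1})$. It is bounded by $1$ because $|\mathrm{Im}\ln(1-p)|<\pi/2$.

Fix $\alpha\in(0,1)$. For large $k$ we have $e^{-\pi k^2/2}\alpha^k>e^{-2k^2}$. Hence $H-\theta$ has the sign of $G$ at every point of $[\alpha,1-J^{-1/2}]$ at which the sine equals $\pm1$. On a subinterval $[\alpha,\alpha']$ it therefore changes sign at least
$$\frac{k^2}\pi\ln\frac{1-\alpha}{1-\alpha'}-2$$
times. By (\ref{score}), each change from positive to negative gives a strict local maximum of $L$. We use this with $[\alpha,\alpha']=[\rho_*/2,\rho_*]$ and with $[\alpha,\alpha']=[1/2,1-J^{-1/2}]$. Together with Theorem \ref{T2}, this proves

\begin{theorem}\label{T4}
For each $\rho_*\in(0,1)$ there are constants $c(\rho_*),C(\rho_*)>0$ such that, for all large $N$,
$$c(\rho_*)(\ln N)^2\le\nu(N,\rho_*)\le C(\rho_*)(\ln N)^2 .$$
Without a restriction on the detection rates, $\nu(N,1)\ge c(\ln N)^3$ for an absolute constant $c>0$ and all large $N$. The same bounds hold if only strict local maxima of the likelihood are counted.
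\end{theorem}

Finally we prescribe the likelihood itself. When $a=b=K$, equation (\ref{score}) becomes
$$\frac d{dp}\ln L(Kp)=\frac{M(H-Kp)}p\cdot\frac{1+p}{1-p}.$$
Let $W$ be a fixed real polynomial. We can choose real $\gamma_j$ with $|\gamma_j|\le q\,j!$ so that $G=pW(p)+\sum_{j=1}^k\gamma_jz^{-j}$ is admissible. On $D$ we have $|1/z|\le|p|J^2/K$, so
$$|G/p-W|\le q\sum_{j=1}^k(kJ^2/K)^j\to0\qquad(k\to\infty).$$
Theorem \ref{T3} therefore applies for large $k$. It gives samples for which $M(H-Kp)/p\to W$ uniformly on compact subsets of the unit disc, and hence with all derivatives. For each $r\ge1$, the functions $W(p)(1+p)/(1-p)$ are dense in $C^{r-1}[0,\rho_*]$ by the Weierstrass theorem. Integrating, we obtain

\begin{theorem}\label{T5}
Let $\rho_*\in(0,1)$, $r\ge1$ and $\delta>0$, and let $\varphi\in C^r[0,\rho_*]$ be real with $\varphi(0)=0$. There are samples with $a=b$ and arbitrarily many items for which the function
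$$p\mapsto\ln L(ap)-\ln L(0)$$
is within $\delta$ of $\varphi$ in the norm of $C^r[0,\rho_*]$.
\end{theorem}

Note that $\ln L$ here is the log-likelihood of the whole sample, not divided by $M$.

\section{Comparison with earlier results}\label{comparison}

Theorem \ref{T1} completes Theorem 3 of Gadrich and Katriel \cite{GK}. Their equation locates the interior candidates, but these must be compared with one another and with the two endpoints, and the comparison always has a single winner. The samples of Section \ref{examples} show that this step cannot be omitted. Theorem \ref{T4} gives the exact order of the number of candidates with fitted correlation at most $\rho_*$, in the worst case.

All the samples exhibited here have $a=b$, so that $p_1=p_2$ along (\ref{segment}). Their local maxima are therefore also local maxima in the two-visit $N$-mixture model. In particular, the sample $(2,3),(3,2)$ shows that the covariance diagnostic of Dennis et al.\ \cite{DMR} is not an exact criterion for an infinite estimate. Huynh \cite{Hu} gives an analogous example, with a negative boundary score and a finite estimate, for a time-to-detection model.

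Two limitations of the results should be noted:
\begin{itemize}
\item[(1)] The exact order $(\ln N)^2$ concerns solutions with $p_1p_2$ bounded away from $1$. By Theorem \ref{T4}, this restriction cannot be removed from the upper bound. For the unrestricted count we have proved only $c(\ln N)^3\le\nu(N,1)\le N$, and its order remains open.
\item[(2)] The lower bounds are worst-case statements. The samples of Section \ref{construction} have positive probability at every interior parameter value, but they are very large and specially arranged. They do not conflict with the simulations of \cite{GK}, or with the asymptotic normality established there.
\end{itemize}

\end{document}
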